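# A Level-Set Proof of Generalization from Metric Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric robustness bounds the generalization gap of a classifier trained on a learned metric. The known proof, like those of earlier robustness bounds, decomposes the risk into conditional means over a partition and controls the total variation of the cell frequencies. In this paper, we show that neither step is needed. Firstly, we prove the metric-robustness theorem, with its original constants and quantifiers, by integrating one inequality for the level sets of the loss. Secondly, we observe that the same proof handles overlapping cells and pairwise losses. Thirdly, we simplify and sharpen the accompanying risk bound for LogDet metric learning by counting the possible optimizers.

## 1 Introduction

A learned metric is usually an intermediate product, and its value depends on the classifier trained with it. Both stages use the same sample, so a guarantee for the classifier must allow the geometry to depend on the data. Anonymous (2026), henceforth [MR], introduced *metric robustness* for this purpose. Their main result [MR, Theorem 3.5] bounds the classification gap by an average local loss variation plus a sampling term, for all learned pairs at once.

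Its proof follows Xu & Mannor (2012), whose argument is the simplest we know of for bounds of this kind. One first bounds the total variation between the population and empirical cell masses. One then introduces conditional means of the loss in each cell, splits the gap into a between-cell sum and a within-cell sum, and estimates the two separately. Empty cells and cells of probability zero need their own treatment.

In this paper, we work with the level sets of the loss. Each level set contains the union of the cells lying entirely inside it. There are at most $2^K$ unions of $K$ cells, so the sample is unlikely to over-represent any of them. Integrating over the level gives the theorem.

Our contributions are the following:

- We prove [MR, Theorem 3.5] at full strength without conditional means, total variation, a decomposition of the gap, or exceptional cells.
- We show that the cells need not be disjoint, and recover the pairwise bound [MR, Corollary 3.6] without a product partition.
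- We prove the other theorem of that paper, [MR, Theorem 4.1], without a matrix net or a concentration inequality for sampling without replacement. The pair-sampling error improves from order $k^{-1/2}$ to order $k^{-1}$ in the number $k$ of selected pairs.

Section 2 fixes notation. Section 3 states the main theorem and explains its proof, and Section 4 treats LogDet learning. Section 5 credits earlier ideas, and Section 6 concludes. Complete proofs appear in the appendices and use no result of [MR].

## 2 Preliminaries and Notations

We keep the setting of [MR]. The input space $\mathcal X$ is a compact subset of a normed space, the label set $\mathcal Y$ is finite, and $\mathcal Z=\mathcal X\times\mathcal Y$. The sample $S=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, is drawn i.i.d. from a Borel law $\mu$. Its empirical measure is $\widehat\mu$, and $[b]_+=\max\{b,0\}$.

A representation $f$ maps $\mathcal X$ into a normed space and induces $d_f(x,x')=\|f(x)-f(x')\|$. A classifier $g$ acts on the represented inputs. For a classification loss $l_c$ and a pairwise loss $l_d$, put

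$$\mathcal L_{c,f}(g)=\int l_c\big(g,(f(x),y)\big)\,d\mu(x,y),\qquad \mathcal L_d(f)=\iint l_d(f,z,z')\,d\mu(z)\,d\mu(z').$$

The misclassification probability is $R_{01}(g\circ f)$. A hat on any of these risks means that $\mu$ is replaced by $\widehat\mu$. As in [MR], we take losses and learning outputs to be measurable.

## 3 Generalization through Level Sets

This section recalls metric robustness and states the guarantees it yields. Appendix B contains the proofs.

### 3.1 Metric robustness

**Definition 3.1** (Metric robustness; [MR])**.** Let $\Pi=\{C_1,\dots,C_K\}$ be a measurable partition of $\mathcal Z$, chosen before $S$, in which each cell carries one label. Let $C(z)$ be the cell of $z$. For a pair $(f,g)$ whose loss $h(x,y)=l_c(g,(f(x),y))$ lies in $[0,1]$, put

$$a_i=\sup_{(x,Y_i)\in C(Z_i)}d_f(X_i,x),\qquad \omega_i(t)=\sup_{x:\,d_f(X_i,x)\le t}|h(x,Y_i)-h(Z_i)|\quad(0\le t\le\infty).$$

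The metric robustness of $(f,g)$ is $\varepsilon_{\mathrm{mr}}=\frac1n\sum_i\omega_i(a_i)$.

### 3.2 Generalization guarantees

**Theorem 3.2** (Classification generalization; [MR, Theorem 3.5])**.** *Let $\Pi$ be as above, let $\delta\in(0,1)$, and put*

$$\tau_n=\sqrt{\frac{K\log2+\log(1/\delta)}{2n}}.$$

*On a measurable event of probability at least $1-\delta$, all measurable pairs $(f,g)$ with loss in $[0,1]$ satisfy*

$$\big|\mathcal L_{c,f}(g)-\widehat{\mathcal L}_{c,f}(g)\big|\le\varepsilon_{\mathrm{mr}}+\tau_n.\tag{1}$$

*When the loss dominates the misclassification indicator, they also satisfy*

$$R_{01}(g\circ f)\le\widehat{\mathcal L}_{c,f}(g)+\varepsilon_{\mathrm{mr}}+\tau_n.\tag{2}$$

The proof rests on one chain of inequalities. If $W_t$ is the union of the cells contained in $\{h\ge t\}$, then

$$\frac1n\sum_i\mathbf 1\{h(Z_i)-\omega_i(a_i)\ge t\}\ \le\ \widehat\mu(W_t)\ \le\ \mu(W_t)+\tau_n\ \le\ \mu\{h\ge t\}+\tau_n.$$

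The outer inequalities are set inclusions, and the middle one is a union bound. Integration over $t\in[0,1]$ gives one side of (1), and replacing $h$ by $1-h$ gives the other.

Disjointness of the cells plays no role here. A cover can therefore be used directly, with each training point choosing its best cell after learning.

**Corollary 3.3** (Overlapping cells)**.** *Let measurable sets $C_1,\dots,C_K$, chosen before $S$, cover $\mathcal Z$. On a measurable event of probability at least $1-\delta$, every measurable $h:\mathcal Z\to[0,1]$ satisfies*

$$\left|\int h\,d\mu-\int h\,d\widehat\mu\right|\le\frac1n\sum_i\ \min_{j:\,Z_i\in C_j}\ \sup_{z\in C_j}|h(z)-h(Z_i)|+\tau_n.\tag{3}$$

*For the cover $\Pi$, this is the event of Theorem 3.2.*

Applying (3) to each argument of a pairwise loss gives the metric-loss guarantee.

**Corollary 3.4** (Pairwise losses; [MR, Corollary 3.6])**.** *Let $a=\max_i a_i<\infty$ and $l_d(f,z,z')=\psi_{y,y'}(d_f(x,x'))\in[0,B_d]$, with every $\psi_{y,y'}$ being $U$-Lipschitz on the attained distances. On the event of Theorem 3.2,*

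$$|\mathcal L_d(f)-\widehat{\mathcal L}_d(f)|\le\min\{B_d,2Ua\}+2B_d\tau_n.$$

*If instead the loss is $U$-Lipschitz in $d_f^2$ and $d_f\le D$, the bound holds with $4UDa$ in place of $2Ua$.*

## 4 Over-parameterization through Counting

We now turn to the LogDet method of Davis et al. (2007), which [MR] analyze in response to a question of Zhou (2021). It has one dual parameter per pair constraint, but its optimizer is determined by only a few constraints. This fact replaces the uniform-convergence argument of [MR]. Appendix C contains the proofs.

### 4.1 Learning setting

Let $\mathcal X\subset\mathbb R^d$ with $\|x\|_2\le R$, let $\mathcal Y=\{-1,+1\}$, and let $n\ge3$. Write $n_c$ for the class counts and $p=d(d+1)/2$. The same-label and different-label pairs $i<j$ form pools $\mathcal T_+$ and $\mathcal T_-$, of sizes $N_+$ and $N_-$. Given $S$, each pool is ordered uniformly at random. A budget $\boldsymbol m=(m_+,m_-)$, with $1\le m_\sigma\le N_\sigma$, selects the first $m_\sigma$ pairs of $\mathcal T_\sigma$.

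Fix $A_0\succ0$ and $0<u<l$. Put $\Delta=l-u$ and $q_A(x,x')=(x-x')^\top A(x-x')$. The constraint of a pair is $q_A(X_i,X_j)\le u$ in $\mathcal T_+$ and $q_A(X_i,X_j)\ge l$ in $\mathcal T_-$. Subject to the selected constraints, $A_{\boldsymbol m}\succ0$ minimizes

$$D_{\mathrm{ld}}(A)=\operatorname{tr}(AA_0^{-1})-\log\det(AA_0^{-1})-d.$$

Set $f_{\boldsymbol m}(x)=A_{\boldsymbol m}^{1/2}x$. For a fixed $\lambda_c>0$, the affine score $g_{\boldsymbol m}(v)=\langle w_{\boldsymbol m},v\rangle+b_{\boldsymbol m}$ minimizes

$$\frac1n\sum_i\big[1-Y_i(\langle w,f_{\boldsymbol m}(X_i)\rangle+b)\big]_++\frac{\lambda_c}{2}\|w\|_2^2.\tag{4}$$

It is evaluated by the clipped hinge $\min\{1,[1-yg(v)]_+\}$. A fixed classifier is returned if a class is missing or the constraints are infeasible.

### 4.2 Pair constraints and classification risk

Fix $C\ge0$ in advance. Call $S$ *feasible* if both classes occur and some $A^\dagger\succ0$ with $D_{\mathrm{ld}}(A^\dagger)\le C$ meets every constraint in both pools. Let $b(C)\ge1$ solve $b-\log b-1=C$, and put

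$$\beta=\|A_0\|_{\mathrm{op}}b(C),\qquad B=\max\{4R^2\beta,l\},\qquad \alpha_S=\max\Big\{1,\frac{2N_+}{n\min_c n_c}\Big\}.$$

For $\delta\in(0,1)$, let $\Lambda=p\log(1+n^2)+\log(4/\delta)$ and define

$$e_\sigma(k)=B\min\Big\{\frac{\Lambda}{k},\sqrt{\frac{\Lambda}{2k}}\Big\}\quad(1\le k<N_\sigma),\qquad e_\sigma(N_\sigma)=0,\tag{5}$$

$$H_{\boldsymbol m}=\min\Big\{1,\ \frac{\alpha_S\big(e_+(m_+)+e_-(m_-)\big)}{\Delta}+\frac{8\lambda_cR^2\beta}{\Delta^2}\Big\}.$$

**Theorem 4.1** (Classification risk)**.** *Let the cells of $\Pi$ have input diameter at most $r$. With probability at least $1-\delta$ over $S$ and the orderings, if $S$ is feasible, then every budget satisfies*

$$R_{01}(g_{\boldsymbol m}\circ f_{\boldsymbol m})\le H_{\boldsymbol m}+\min\Big\{1,r\sqrt{\frac{2\beta H_{\boldsymbol m}}{\lambda_c}}\Big\}+\sqrt{\frac{K\log2+\log(2/\delta)}{2n}}.\tag{6}$$

*The first term also bounds the training error, and the other two bound the clipped-hinge gap. All these bounds are nonincreasing in $m_+$ and in $m_-$.*

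**Remark 4.2** (Comparison with the original bound)**.** In [MR, Theorem 4.1], the value of $e_\sigma(k)$ for $k<N_\sigma$ is

$$\frac{8R^2\sqrt d\,\beta}{n^2}+B\sqrt{\frac{p\log(1+2n^2)+\log(4n^2/\delta)}{2k}}.$$

This is larger than (5) and is also decreasing in $k$. The bounds increase with $e_\sigma$, so Theorem 4.1 implies the original theorem. Both concern hard constraints. Our counting argument does not cover the separate slack extensions in [MR].

## 5 Related Work

**Robustness and generalization.** Partition-based robustness is due to Xu & Mannor (2012), and Bellet & Habrard (2015) carried it over to pairs. Kawaguchi et al. (2022) made the sampling term data-dependent, while Than et al. (2024) averaged the local term over cells. Both refinements work with cellwise conditional means. Theorem 3.2 and Corollary 3.4 are results of [MR], and our contribution to them is the proof.

**Level sets and unions of cells.** The tools in that proof are classical. The inequality of Hoeffding (1963), with a union bound over unions of cells, is the usual route to the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996, Proposition A.6.6). Inner approximation by a finite family of sets is a form of bracketing. Integration over level sets is familiar from the portmanteau theorem (Billingsley, 1999). The closest precedent is the quantile bound of Xu & Mannor (2012), which already compares population and empirical loss distributions through the cells. They prove it by a separate, longer argument than their bound for the mean.

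**Random constraints.** Counting the solutions determined by few constraints is the idea behind sample compression (Littlestone & Warmuth, 1986), randomized linear programming (Clarkson, 1995), and scenario optimization (Calafiore & Campi, 2005). Ihara et al. (2019) used this structure to design algorithms for Mahalanobis learning. We apply it to the risk bound of [MR]. The two-point scores in Appendix C.3 are the terms whose average is their mean-distance score, and the last step of that proof follows theirs.

## 6 Conclusion

The metric-robustness theorem follows from a binomial tail bound, two set inclusions, and one integration. The argument also covers overlapping cells and pairwise losses. For hard-constraint LogDet learning, counting optimizers gives a shorter proof and a smaller pair-sampling error. We leave open whether a similar improvement holds for the slack formulation.

## References

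Anonymous. On metric robustness, generalization and over-parameterization. Submission to ICLR 2027, 2026. Cited as [MR].

A. Bellet and A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 151:259–267, 2015.

P. Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *ICML*, pp. 209–216, 2007.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

D. Ihara, N. Mohammadi, F. Sgherzi, and A. Sidiropoulos. Robust Mahalanobis metric learning via geometric approximation algorithms. arXiv:1905.09989, 2019.

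K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, 2022.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

K. Than, D. Phan, and G. Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86(3):391–423, 2012.

Z.-H. Zhou. Why over-parameterization of deep neural networks does not overfit? *Science China Information Sciences*, 64(1):116101, 2021.

## A Notation

| Symbol | Meaning in the proofs |
|---|---|
| $h,\ c_i$ | Loss; bound on its variation from $Z_i$ within a cell |
| $W,\ W_t$ | A union of cells; the union of the cells inside $\{h\ge t\}$ |
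| $\mathcal M_S$ | Set of possible LogDet optimizers |
| $\xi_{ij},\ L_\sigma,\ v_\sigma$ | Size of a violation; its pool mean; fraction of violated pairs |

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Let $E$ be the event that

$$\widehat\mu(W)\le\mu(W)+\tau_n\quad\text{for every union }W\text{ of cells.}$$

It is measurable and does not involve $(f,g)$. There are at most $2^K$ unions. By the binomial bound (9) below, each fails with probability at most $e^{-2n\tau_n^2}=2^{-K}\delta$. Hence $\Pr(E)\ge1-\delta$.

Fix $S\in E$ and any pair $(f,g)$ with loss $h$, and put $c_i=\omega_i(a_i)$. Every $(x,y)\in C(Z_i)$ has $y=Y_i$ and $d_f(X_i,x)\le a_i$. Thus

$$Z_i\text{ lies in a cell on which }|h-h(Z_i)|\le c_i.\tag{7}$$

For $t\in[0,1]$, let $W_t$ be the union of the cells contained in $\{h\ge t\}$. By (7), $h(Z_i)-c_i\ge t$ implies $Z_i\in W_t$. Therefore

$$\frac1n\sum_i\mathbf 1\{h(Z_i)-c_i\ge t\}\le\widehat\mu(W_t)\le\mu(W_t)+\tau_n\le\mu\{h\ge t\}+\tau_n.\tag{8}$$

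Integrating the two ends over $t\in[0,1]$ gives

$$\frac1n\sum_i[h(Z_i)-c_i]_+\le\int h\,d\mu+\tau_n,\qquad\text{so}\qquad \int h\,d\widehat\mu-\int h\,d\mu\le\frac1n\sum_ic_i+\tau_n.$$

The function $1-h$ also takes values in $[0,1]$ and satisfies (7), so the opposite difference has the same bound. This proves (1). When $h$ dominates the misclassification indicator, $R_{01}(g\circ f)\le\int h\,d\mu$, and (2) follows. ∎

**The binomial bound.** We include the standard proof of the case of Hoeffding's inequality used above. Let $\theta=\mu(W)$ and $\phi(s)=\log(1-\theta+\theta e^s)$. Then $\phi(0)=0$, $\phi'(0)=\theta$, and $\phi''=\phi'(1-\phi')\le1/4$, so $\phi(s)\le\theta s+s^2/8$. For $\tau>0$, Markov's inequality applied to $e^{sn\widehat\mu(W)}$ with $s=4\tau$ yields

$$\Pr\{\widehat\mu(W)>\theta+\tau\}\le e^{n(\phi(s)-s\theta-s\tau)}\le e^{-2n\tau^2}.\tag{9}$$

### B.2 Proof of Corollary 3.3

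Define $E$ from the unions of the covering sets, and let $c_i$ be the $i$-th summand in (3). Then (7) holds. The argument of Appendix B.1 uses only (7) and the number of unions, so it applies unchanged. ∎

### B.3 Proof of Corollary 3.4

We may assume $B_d>0$. Moving one argument of $l_d$ from $Z_i$ to another point of $C(Z_i)$ preserves its label and changes the distance by at most $a$. The loss therefore changes by at most $Ua$.

By (3), on $E$, the $\mu$- and $\widehat\mu$-integrals of every section $l_d(f,\cdot,z')$ or $l_d(f,z,\cdot)$ differ by at most $Ua+B_d\tau_n$. Passing from $\mu\otimes\mu$ to $\widehat\mu\otimes\mu$ and then to $\widehat\mu\otimes\widehat\mu$ bounds the gap by $2Ua+2B_d\tau_n$. The gap is also at most $B_d$, which gives the claim.

If $d_f\le D$, each move changes the squared distance by at most $2Da$. This gives the second assertion. ∎

## C Proofs for Section 4

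### C.1 Counting the optimizers

**Lemma C.1.** *Let $S$ be feasible. For each set $T$ of pairs, $D_{\mathrm{ld}}$ has a unique minimizer $A_T$ under the constraints in $T$, and $A_T\preceq\beta I$. The set $\mathcal M_S$ of all these minimizers has at most $(1+n^2)^p$ elements.*

*Proof.* We have $D_{\mathrm{ld}}(A)=\sum_j(\lambda_j-\log\lambda_j-1)$, where the $\lambda_j$ are the eigenvalues of $A_0^{-1/2}AA_0^{-1/2}$. Each summand is nonnegative and diverges at $0$ and at $\infty$. Hence $\{D_{\mathrm{ld}}\le C\}$ is compact, and its elements satisfy $A\preceq b(C)A_0\preceq\beta I$. This set contains $A^\dagger$, so it contains a constrained minimizer. Strict convexity of $-\log\det$ gives uniqueness.

Turn the constraints of $T$ that are tight at $A_T$ into equations, and let $V$ be the affine space of symmetric matrices solving them. All points of $V$ near $A_T$ are positive definite and satisfy $T$. Thus $A_T$ is a local minimizer of $D_{\mathrm{ld}}$ on $V\cap\{A\succ0\}$, and by strict convexity it is the unique global one. So $V$ determines $A_T$.

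A consistent linear system in $p$ unknowns is equivalent to a subsystem of at most $p$ equations. There are fewer than $n^2$ pairs, and each supplies one equation. Hence there are at most $(1+n^2)^p$ choices of $V$. ∎

### C.2 Violations in the full pools

For a matrix $A$, let $\xi_{ij}=[q_A(X_i,X_j)-u]_+$ if $Y_i=Y_j$, and $\xi_{ij}=[l-q_A(X_i,X_j)]_+$ otherwise. Let $L_\sigma(A)$ be the mean of $\xi_{ij}$ over $\mathcal T_\sigma$, and let $v_\sigma(A)$ be the fraction of that pool with $\xi_{ij}>0$. For $A\in\mathcal M_S$ we have $\xi_{ij}\le B$, so $L_\sigma(A)\le Bv_\sigma(A)$.

Condition on a feasible $S$. This fixes $\mathcal M_S$, and only the orderings remain random. Take $A\in\mathcal M_S$ and $\sigma\in\{+,-\}$, and write $v=v_\sigma(A)$. Let $k\le N_\sigma$ be the least positive integer with $k\max\{v,2v^2\}>\Lambda$, if there is one.

Removing satisfied pairs cannot decrease the proportion of violated ones. The probability that $A$ satisfies the first $k$ pairs is therefore at most

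$$(1-v)^k\le e^{-k\max\{v,2v^2\}}\le e^{-\Lambda}.$$

The first inequality follows by integrating $1/(1-s)\ge\max\{1,4s\}$ over $[0,v)$.

A union bound over $(A,\sigma)$ costs at most $2(1+n^2)^pe^{-\Lambda}=\delta/2$. Outside this union, any $A\in\mathcal M_S$ that satisfies the first $m_\sigma$ pairs has $m_\sigma\max\{v,2v^2\}\le\Lambda$. This applies to every $A_{\boldsymbol m}$. Moreover, $v_\sigma(A_{\boldsymbol m})=0$ when $m_\sigma=N_\sigma$. Consequently,

$$L_\sigma(A_{\boldsymbol m})\le e_\sigma(m_\sigma)\quad\text{for all }\boldsymbol m\text{ and }\sigma.\tag{10}$$

Let $F$ be the event that $S$ is infeasible or (10) holds. For fixed labels, feasibility is a closed condition on the inputs, because $\{D_{\mathrm{ld}}\le C\}$ is compact. The outputs are measurable, so $F$ is measurable. Integrating over $S$ gives $\Pr(F)\ge1-\delta/2$.

### C.3 Proof of Theorem 4.1

Intersect $F$ with the event of Theorem 3.2 at level $\delta/2$. The intersection has probability at least $1-\delta$. On it, suppose $S$ is feasible, fix a budget, and write $A=A_{\boldsymbol m}$ and $f=f_{\boldsymbol m}$.

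**The SVM objective.** For indices with $Y_j=+1$ and $Y_k=-1$, consider the score

$$s_{jk}(x)=\frac{q_A(x,X_k)-q_A(x,X_j)}{\Delta}.$$

It is affine in $f(x)$, with weight $2(f(X_j)-f(X_k))/\Delta$. Its penalty in (4) is therefore at most $8\lambda_cR^2\beta/\Delta^2$. If $Y_i=+1$, then

$$\Delta\big(1-Y_is_{jk}(X_i)\big)=\big(q_A(X_i,X_j)-u\big)+\big(l-q_A(X_i,X_k)\big)\le\xi_{ij}+\xi_{ik}.$$

Exchanging the roles of $j$ and $k$ gives the same bound when $Y_i=-1$. Averaged over all choices of $(j,k)$, the empirical hinge loss is thus at most

$$\frac1{n\Delta}\sum_{i,j=1}^n\frac{\xi_{ij}}{n_{Y_j}}=\frac1\Delta\sum_{i<j}\frac1n\Big(\frac1{n_{Y_i}}+\frac1{n_{Y_j}}\Big)\xi_{ij}\le\frac{\alpha_S}{\Delta}\big(L_+(A)+L_-(A)\big).$$

Here we used $\xi_{ii}=0$. The weight of a same-label pair is at most $\alpha_S/N_+$, and that of a different-label pair is $1/(n_+n_-)=1/N_-$.

Some $s_{jk}$ does at least as well as this average, and the zero score has objective one. By (10), the minimum of (4) is at most $H_{\boldsymbol m}$.

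**The risk.** It follows that the training error and the empirical clipped hinge are at most $H_{\boldsymbol m}$, and that $\|w_{\boldsymbol m}\|_2\le\sqrt{2H_{\boldsymbol m}/\lambda_c}$. Lemma C.1 gives $a_i\le r\sqrt\beta$. The clipped hinge is $1$-Lipschitz in the score, so

$$\omega_i(a_i)\le\min\{1,\|w_{\boldsymbol m}\|_2a_i\}\le\min\big\{1,r\sqrt{2\beta H_{\boldsymbol m}/\lambda_c}\big\}.$$

Theorem 3.2 now gives the gap bound and (6). The bounds are nonincreasing in the budgets because each $e_\sigma$ is. ∎

## D Special Cases and Comparisons

**Steps in the two proofs.** The table compares the proof in [MR, Appendix B.3] with Appendix B.1 above.

| Step | [MR] | Here |
|---|---|---|
| Binomial bound for $2^K$ unions | Yes | Yes |
| Total variation as a maximum over subsets | Yes | No |
| Extra event excluding occupied null cells | Yes | No |
| Population and empirical cell means, with conventions for empty cells | Yes | No |
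| Splitting the gap and estimating two sums | Yes | No |
| Disjointness of the cells | Yes | No |
| Integrating the chain (8) | No | Yes |

**The shared step is a special case of the theorem.** Take the two cells $\mathcal X\times\{\pm1\}$, the constant prediction $-1$, and the zero–one loss. Then $\varepsilon_{\mathrm{mr}}=0$. Let $\theta=\mu(Y=+1)$, and let $\widehat\theta_n$ be its empirical frequency. Theorem 3.2 then says that $\Pr\{|\widehat\theta_n-\theta|>\tau\}\le4e^{-2n\tau^2}$ for all $n$ and $\tau>0$. Splitting $kn$ observations into $k$ independent blocks gives

$$\Pr\{\widehat\theta_n>\theta+\tau\}^k\le\Pr\{\widehat\theta_{kn}>\theta+\tau\}\le4e^{-2kn\tau^2}.$$

Taking $k$-th roots and letting $k\to\infty$ recovers (9). Any proof of Theorem 3.2 therefore also yields (9), the only concentration inequality that ours uses.
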